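# Optimal Infinite Horizon Merchant Energy Trading Can Be Uncomputable with Two Storage Assets and a Lossy Pipeline

Claude

*Autonomous unpublished manuscript*

## Abstract

When capacities are rational, a merchant who operates one storage asset on a pipeline network can restrict inventory to multiples of a lot size without losing value. We show that with a second storage asset there may be no computable optimal policy at all. Our model is linear and risk neutral, with a discounted infinite horizon and spot prices that follow a finite Markov chain. It has two storage assets, two markets, and one pipeline that retains part of each shipment as fuel. For every rational positive loss rate, positive marginal cost, and discount factor, and sufficiently large storage space, we construct a single price chain with two properties. First, it is undecidable whether the optimal value at a given inventory exceeds a given rational number. Second, no algorithm can determine the inventory held by an optimal policy after each price history with an error below one quarter of the pipeline capacity. The same results hold for three storage assets without losses. These thresholds are sharp, because standard arguments reduce networks with one storage asset, or with two and no physical losses, to finite linear programs. Policies that are near optimal in value remain computable in all these cases.

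## 1 Introduction

Storage and pipelines allow energy to be used at a different time and place from where it is produced. Merchants rent these assets and operate them against uncertain wholesale prices. The constraints and cash flows of this activity are linear, so its value function is concave in inventory. The obstacle to optimal management is usually taken to be the dimension of the state.

The theory for one storage asset supports this view. Charnes et al. (1966) and Secomandi (2010) characterize optimal policies in a single market. Nadarajah and Secomandi (2014) let the asset compete with transport trades on an arbitrary network. They prove that the value function is piecewise linear in inventory, with breakpoints at multiples of a lot size that depends on neither prices nor the horizon. Only the size of the price model then stands in the way of an exact solution. They close by proposing the study of networks with several storage assets.

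Nadarajah and Secomandi (2018) develop heuristics and bounds for such networks. Some structure is known for two assets. Bhattacharya et al. (2018) establish multimodularity in a two-bus model. Girard (2026) computes exact finite horizon value functions for two colocated devices and proves a rigidity property of their breaklines that holds even with losses. This work leaves a basic question open. If prices take finitely many values and there are only a few storage assets, does an optimal policy have some description from which it can be computed?

We answer this question in the negative for the discounted infinite horizon problem. Two storage assets suffice when pipeline fuel is taken from the shipped energy, and three suffice when there are no losses. In each case we exhibit one instance, specified by finitely many rational numbers, whose value threshold problem is undecidable and which has no computable optimal policy. Optimal inventories cannot even be computed to a fixed tolerance. Consequently, no computable rule says how far ahead a merchant must plan in order to approximate optimal decisions in this instance.

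The model is a stochastic linear program with compact feasible sets, relatively complete recourse, and randomness only in the objective. Our result therefore shows that discounted infinite horizon stochastic linear programming is undecidable with two continuous state variables. To our knowledge this does not follow from earlier work:

- The #P-hardness results of Halman et al. (2009) and Hanasusanto et al. (2016) concern finite horizon problems, which are decidable.
- Known undecidability results in control use nonlinear or switched dynamics (Blondel and Tsitsiklis 2000), partial observation (Madani et al. 2003), or an adversary with a hidden choice (Suilen and Pérez 2026).
- Nachbar and Zame (1996) obtain uncomputable best responses in discounted repeated games, against an opponent that is a Turing machine.

Our merchant instead faces a fully observed, exogenous, finite Markov chain and solves a concave problem.

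The main step of the proof shows that spot prices alone can make a fixed network solve recursive systems of equations between convex functions of one variable. We then store a probabilistic automaton in the slopes of these functions. The division of inventory between two assets compares slopes, and so tests the automaton on every word at once.

Several ingredients are borrowed. Infimal convolution merges lists of slopes (see Tseng and Luo 1996). Polynomials can be encoded in weighted automata (Salomaa and Soittola 1978), which can be made probabilistic (Turakainen 1969). Our exact penalties come from Hoffman (1952). Boldrin and Montrucchio (1986) give small weight to the future in order to prescribe behavior in a concave model. Suilen and Pérez (2026) also combine tests on an infinite family of words into one discounted value.

In §2 we discuss in-kind losses. In §3 we state the model and the main result. In §4 we show how prices implement systems of equations, and in §5 we choose the system. In §6 we treat the solvable cases. We conclude in §7. Proofs are in the Appendix.

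## 2 A Specific Context: Fuel in Natural Gas Transport

Pipeline compressors burn natural gas, which shippers supply in kind. If a pipeline has fuel factor $\phi\in(0,1]$, then one unit received yields $\phi$ units delivered.

Nadarajah and Secomandi (2014) monetize this loss. Fuel is bought at a spot price, so it affects cash flows while physical flow is conserved. The alternative is to deduct fuel from the shipment. With one storage asset, either convention leads to a lot size. With two, deducting fuel means that a round trip between the assets multiplies inventory by $\phi^2$. Our construction uses this operation, and the loss need not be large. For example, it applies with the factor $\phi=0.99$ that appears in their data and storage space equal to 25 periods of pipeline capacity.

## 3 Model and Main Result

We formulate the model in §3.1 and state our main result in §3.2.

### 3.1 Model

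There are $k$ sites. Each has a storage asset with space $\bar y$ and a link to its own market. Each pair of sites is joined by a pipeline. We measure energy in units of the capacity of a pipeline in one stage. The inventory vector $y$ lies in $\mathcal Y:=[0,\bar y]^k$, and $e_i$ is the $i$-th unit vector.

A *price chain* is a finite Markov chain with rational transition probabilities. Each state $\sigma$ has a vector of positive rational spot prices $s^1(\sigma),\dots,s^k(\sigma)$, and distinct states have distinct price vectors. Probabilities are risk neutral, so futures prices are conditional expectations of spot prices.

Every link has marginal cost $c>0$. A trade $\tau$ has a cash flow $p_\tau(\sigma)$ and an inventory change $d_\tau$ per unit:

| Trade | $p_\tau(\sigma)$ | $d_\tau$ | Capacity |
|---|---|---|---|
| Purchase at $i$ | $-s^i(\sigma)-c$ | $e_i$ | $\bar y+2$ |
| Sale at $i$ | $s^i(\sigma)-c$ | $-e_i$ | $\bar y+2$ |
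| Shipment from $i$ to $j$ | $-c$ | $\phi e_j-e_i$ | $1$ |

A transport trade between two markets combines a purchase, a shipment, and a sale. It competes with movements of stored energy for pipeline capacity.

In each stage the merchant observes $\sigma$ and chooses amounts $t_\tau$ between zero and capacity such that $y':=y+\sum_\tau t_\tau d_\tau\in\mathcal Y$. With discount factor $\delta\in(0,1)$, the value function is the unique bounded solution of

$$V(y,\sigma)=\max_{t}\ \sum_\tau p_\tau(\sigma)t_\tau+\delta\,\mathbb E\big[V(y',\sigma')\mid\sigma\big]. \tag{1}$$

Fix an initial state. A *history* is a finite path of the price chain that has positive probability. A *policy* assigns feasible amounts to every history. Optimal policies exist, and a policy is optimal if and only if it attains the maximum in (1) after every history.

Unlike Nadarajah and Secomandi (2014), we use an infinite horizon and a finite price chain in place of a finite horizon and lognormal forward curves. The finite chain removes the high dimensional price state that makes their model hard.

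### 3.2 Uncomputability

**Assumption 3.1.** *The numbers $c>0$, $\delta\in(0,1)$, $\phi\in(0,1]$, and $\bar y\ge 24/\phi^4$ are rational. Either $k=2$ and $\phi<1$, or $k=3$ and $\phi=1$.*

Let $A$ and $B$ be the sets of integers $n\geq 0$ such that the $n$-th Turing machine, started on a blank tape, halts with output 0 and 1, respectively. Both sets are recursively enumerable (r.e.), and $A$ is r.e.-complete. No decidable set contains $A$ and is disjoint from $B$ (Rogers 1967, Ch. 7).

**Theorem 3.2.** *Suppose Assumption 3.1 holds. There is a price chain with states $\sigma^*$ and $\sigma^\circ$ that has the following properties.*

*(a) The set of rational pairs $(y,\xi)$ such that $V(y,\sigma^*)>\xi$ is r.e.-complete, and hence undecidable.*

*(b) Start in state $\sigma^\circ$ with empty storage. There is a computable sequence of histories $\Gamma_0,\Gamma_1,\dots$ such that, under every optimal policy, the inventory of asset 1 after $\Gamma_n$ is at most $1/4$ if $n\in A$ and at least $3/4$ if $n\in B$.*

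*(c) For this initial state, no algorithm returns, for each history, a rational number at distance less than $1/4$ from the inventory of asset 1 after that history under some optimal policy. In particular, no optimal policy is computable.*

The price chain is fixed, so the algorithm in Part (c) may be designed for this one instance. It may also approximate a different optimal policy for each history. The conclusion thus does not depend on how ties are broken.

In practice the horizon is truncated. Call a horizon $N\ge m$ *adequate for $m$* if, after each history of length at most $m$, every optimal policy of the $N$-stage problem holds inventories within $1/5$ of those of some optimal policy of (1).

**Corollary 3.3.** *For the instance and initial state of Theorem 3.2(b), all sufficiently large horizons are adequate for each given $m$. However, no computable function returns an adequate horizon for every $m$.*

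These results concern exact values and optimal decisions. Solving the $N$-stage linear program still gives a policy whose value is within $O(\delta^N)$ of optimal. Our price chain is also specially constructed, and we make no claim about chains calibrated to market data.

## 4 Analysis

Assumption 3.1 holds throughout §4 and §5. In §4.1 we use prices to control which trade the merchant considers. In §4.2 we use this control to solve equations. Distances and Lipschitz constants refer to the maximum norm.

### 4.1 Single-Trade Processes

A *single-trade process* has finitely many states. Each state $\sigma$ has at most one *open* trade, with inventory change $d_\sigma$ (zero if there is none). It also has a rational affine cost $\ell_\sigma$ on $\mathcal Y$ and rational weights $q(\sigma,\sigma')\ge0$ with $\sum_{\sigma'}q(\sigma,\sigma')\le\delta\phi/4$. Its cost functions are the unique bounded solution of

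$$U_\sigma(y)=\min_t W_\sigma(y+td_\sigma),\qquad W_\sigma:=\ell_\sigma+\sum_{\sigma'}q(\sigma,\sigma')U_{\sigma'}, \tag{2}$$

where $t$ ranges over the feasible amounts of the open trade. Let $L_0$ be the largest Lipschitz constant of the functions $\ell_\sigma$.

Model (1) has no holding costs and never closes a trade. Lemma 4.1 shows that spot prices can imitate both features.

**Lemma 4.1.** *Each $U_\sigma$ is $(4L_0/\phi)$-Lipschitz. Moreover, there is a price chain that includes the states of the process, moves between them with probabilities $q(\sigma,\sigma')/\delta$, and satisfies*

$$V(y,\sigma)=K_\sigma+\pi_\sigma\cdot y-\varepsilon U_\sigma(y) \tag{3}$$

*in these states, with $K_\sigma$, $\pi_\sigma$, and $\varepsilon>0$ rational. In these states every maximizer in (1) uses only the open trade, in an amount that attains the minimum in (2).*

The proof uses the competition between storage and transport. When a transport trade fills a pipeline, the marginal values of inventory at its two ends can be set separately. The possibility of such a state tomorrow sets the marginal values today so that only the open trade breaks even.

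### 4.2 Systems of Equations

Let $\lambda:=\phi^2$ if $k=2$ and $\lambda:=1/2$ if $k=3$. Let $\beta$ be the largest integer power of $\lambda$ not exceeding $1/4$, and let $X:=\lceil5/\beta\rceil$.

Consider finitely many unknown bounded functions $f_j:[0,n_j]\to\mathbb R$, with $n_j\in\{0,\dots,4\}$, and a parameter $\theta>0$. An *expression* is a function from $[0,X]$ to $\mathbb R\cup\{+\infty\}$ built from three kinds of atoms:

- rational affine functions;
- the function $\iota$ equal to $0$ on $[0,1]$ and $+\infty$ elsewhere;
- the functions $\theta f_j$, extended by $+\infty$.

The permitted operations are:

- addition, and multiplication by a positive rational number;
- substitution of $\lambda x$, $x/\lambda$, $x+1$, or $x-1$ for $x$, with value $+\infty$ if the new argument leaves $[0,X]$;
- infimal convolution, $(g\,\square\,h)(x):=\inf_{0\le u\le x}\{g(x-u)+h(u)\}$.

A *system* has one equation $f_j=\Phi_j$ on $[0,n_j]$ for each unknown. Here $\Phi_j$ is an expression that is finite on $[0,n_j]$ and involves $\theta$ only through the atoms $\theta f_l$.

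A *trace* is a finite walk through a system. It starts at some $\Phi_j$. It moves from an expression to one of its operands, or from an atom $\theta f_l$ to $\Phi_l$. An argument $x\in[0,n_j]$ is *carried* along a trace as follows. A substitution transforms it, an infimal convolution gives the chosen operand its part in a minimizing split, and every other move leaves it unchanged.

**Proposition 4.2.** *Fix a system. For every sufficiently small rational $\theta>0$, its right hand side is a contraction in the supremum norm. Let $(f_j)$ be its solution. There is a price chain with states $\sigma_j$ that has the following properties.*

*(a) For $x\in[0,n_j]$, the value $V(xe_1,\sigma_j)$ equals a rational affine function of $x$ minus $\varepsilon f_j(x)$, where $\varepsilon>0$ is rational.*

*(b) From each trace that starts at $\Phi_j$ one can compute a history that starts at $\sigma_j$. From initial inventory $xe_1$ with $x\in[0,n_j]$, every optimal policy holds after this history an inventory $x'e_1$, where $x'$ results from carrying $x$ along the trace.*

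## 5 A Price Chain with No Computable Optimal Policy

We consider words over the alphabet $\{1,2\}$, including the empty word $\varnothing$. A *probabilistic automaton* consists of rational stochastic matrices $M_1$ and $M_2$ and a rational vector $\eta$ with entries in $[0,1]$. The *score* of a word $w=d_1\cdots d_m$ from state $i$ is $a_i(w):=(M_{d_1}\cdots M_{d_m}\eta)_i$. Let $w_n$ be the letter 2 followed by $n$ copies of the letter 1.

**Lemma 5.1.** *There is a probabilistic automaton with an absorbing state $0$ such that $\eta_0=1/2$, and two states labeled $A$ and $B$, with the following property. For $i\in\{A,B\}$ and every $n$, we have $a_i(w_n)<1/2$, and $n$ belongs to the set $i$ if and only if $a_i(vw_n)>1/2$ for some word $v$.*

Our system has one unknown $f_i$ on $[0,1]$ for each state of this automaton. It also has unknowns $H_A$ and $H_B$ on $[0,2]$, $D$ on $[0,4]$, and $S$ on $\{0\}$. Define

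$$g_{i,0}(u):=(2+\eta_i)u+\iota(u+2\beta),\qquad g_{i,d}(u):=4(d-1)u+\theta\sum_jM_d(i,j)f_j(u/\beta)\quad(d=1,2),$$

omitting terms with zero coefficients. The equations are

$$f_i=g_{i,1}\,\square\,g_{i,0}\,\square\,g_{i,2}, \tag{4}$$

$$H_i(x)=(\theta f_i\,\square\,\theta f_0)(x)+\theta H_i(\beta x)+\theta H_i(\beta x+2-2\beta),\qquad i\in\{A,B\}, \tag{5}$$

$$D(x)=(\theta H_A\,\square\,\theta H_B)(x)+\theta D(\beta x)+\theta D(\beta x+4-4\beta), \tag{6}$$

$$S(x)=\theta D(x+3-2\beta). \tag{7}$$

These equations form a system. Indeed, $\beta$ is a power of $\lambda$, and $x\pm\beta=\beta(x/\beta\pm1)$ is obtained within $[0,X]$ whenever $x$ and $x\pm\beta$ lie in $[0,5]$. This covers every argument at which a displayed term is finite. The functions $g_{i,1}$, $g_{i,0}$, and $g_{i,2}$ are finite exactly on $[0,\beta]$, $[0,1-2\beta]$, and $[0,\beta]$, respectively.

We fix a rational $\theta$ that is small enough for Proposition 4.2 and satisfies $\kappa:=\theta/\beta\le1/5$.

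Let $T_1(x):=\beta x$ and $T_2(x):=\beta x+1-\beta$. For $w=d_1\cdots d_m$ let $T_w:=T_{d_1}\circ\cdots\circ T_{d_m}$, and define

$$I_w=[l_w,r_w]:=T_w([\beta,1-\beta]),\qquad C(\varnothing):=2,\qquad C(dw):=4(d-1)+\kappa C(w).$$

Lemma 5.2 shows that the slopes of $f_i$ list the scores of all words.

**Lemma 5.2.** *Each $f_i$ is convex.*

*(a) On $I_w$ the function $f_i$ is affine with slope $C(w)+\kappa^{|w|}a_i(w)$. Its slopes are at most $C(w)-\kappa^{|w|}$ to the left of $I_w$ and at least $C(w)+2\kappa^{|w|}$ to the right.*

*(b) The minimizing split in (4) is unique. At $x$, the argument passed to the unknowns in $g_{i,d}$ is the point of $[0,1]$ nearest to $T_d^{-1}(x)$.*

*(c) The sums $\sum_v\theta^{|v|}f_i(l_{vw})$ and $\sum_v\theta^{|v|}f_i(r_{vw})$, taken over all words $v$, are rational and computable from $w$.*

Let $h_i:=f_i\,\square\,f_0$ and $b_i(w):=(a_i(w)-1/2)^+$. Lemma 5.3 shows that dividing inventory optimally compares each score with $1/2$.

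**Lemma 5.3.** *On $J_w:=[l_w+r_w,\,2r_w]$ the function $h_i$ is affine with slope $C(w)+\kappa^{|w|}(1/2+b_i(w))$. Moreover,*

$$h_i(l_w+r_w)=f_i(r_w)+f_0(l_w)-(r_w-l_w)\kappa^{|w|}b_i(w).$$

Equation (5) adds these comparisons over all prefixes $v$. Since $b_i\ge0$, they cannot cancel, so one value of $H_A$ reveals whether $n\in A$. Equation (6) makes the merchant divide inventory between $H_A$ and $H_B$, which turns this information into a decision. Finally, Lemma 5.2(b) magnifies the small difference between the possible decisions to at least half a unit.

## 6 The Solvable Cases

Consider any finite directed network in which one node represents the outside markets. Net inflow changes the inventory at each storage node and is zero at every remaining node. Each arc has a finite capacity, a delivery factor in $(0,1]$, and a linear cash flow that depends on the state of a price chain. All data, including storage spaces and initial inventories, are rational.

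**Proposition 6.1.** *Suppose there is one storage asset, or there are two and all delivery factors equal 1. Then some optimal policy of the discounted problem keeps inventory on a finite grid that is computable from the data. Hence the optimal value is rational, and both it and an optimal policy can be found by linear programming.*

We claim no novelty for this proposition. Its first case follows the lot size argument of Nadarajah and Secomandi (2014). Its second case, which covers monetized losses, is standard discrete convexity in the plane (see Murota 2003). We include it to show that the number of storage assets cannot be reduced in either case of Assumption 3.1.

## 7 Conclusions

Under a finite price chain, the discounted merchant problem with one storage asset is a finite linear program. With two assets and physical in-kind losses, or three assets and no losses, it can have an undecidable value threshold problem and no computable optimal policy. No structural theorem that covers all price chains can therefore yield an algorithm for the optimal decisions on these networks. Methods that bound the loss in value, such as heuristics paired with dual bounds, pursue a goal that remains attainable.

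Our construction uses trades that break even exactly and a price chain with an absorbing state. Further research could identify conditions on prices that restore computability. We also leave open the case of one storage asset whose inventory decays over time, which Proposition 6.1 does not cover.

# Appendix

## A Proofs for §4

**Proof of Lemma 4.1.**

*Step 1: Shortening a trade.* Suppose $y,y'\in\mathcal Y$, the amount $t$ of a trade with inventory change $d$ respects its capacity, and $\|y+td-y'\|\le z$. Then $y+td$ violates each bound of $\mathcal Y$ by at most $z$. The nonzero entries of $d$ have absolute value in $[\phi,1]$. Hence $\hat t:=(t-z/\phi)^+$ is feasible at $y$, and

$$\|y+\hat td-y'\|\le 2z/\phi. \tag{8}$$

Apply (8) with $t$ and $y'$ equal to the optimal amount and resulting inventory for a second starting point. This shows that $U_\sigma$ is $(2L/\phi)$-Lipschitz if $W_\sigma$ is $L$-Lipschitz. In turn, if all $U_{\sigma'}$ are $(4L_0/\phi)$-Lipschitz, then $W_\sigma$ is $2L_0$-Lipschitz. Value iteration from zero preserves both bounds, so they hold for the solution of (2).

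*Step 2: Reduced costs.* Given $\pi\in\mathbb R^k$, define the reduced cost $\rho_\tau:=-p_\tau(\sigma)-\pi\cdot d_\tau$. It equals $s^i+c-\pi^i$ for a purchase, $\pi^i-s^i+c$ for a sale, and $c+\pi^i-\phi\pi^j$ for a shipment from $i$ to $j$. For all trade amounts,

$$\sum_\tau p_\tau(\sigma)t_\tau+\pi\cdot y'=\pi\cdot y-\sum_\tau\rho_\tau t_\tau. \tag{9}$$

*Step 3: States with affine values.* We add three kinds of price states.

- An absorbing state has all prices equal to $c$. Its value is zero.
- A liquidation state has all prices equal to $2c/\delta+c$ and leads to the absorbing state. By (9) with all $\pi^i=2c/\delta$, selling everything is optimal. Its value is $(2c/\delta)\sum_iy_i$.
- For a site $j$ and a rational $Q\ge2c$, a state $G(j,Q)$ has price $Q+c$ at $j$ and price $c$ elsewhere. It leads to the liquidation state.

In state $G(j,Q)$, take $\pi^j=Q$ and $\pi^i=2c$ for $i\ne j$. The objective in (1) becomes $\pi\cdot y-(Q-2c)y'_j-\sum_\tau\rho_\tau t_\tau$. The sale at $j$ and the purchases elsewhere have zero reduced cost. Shipments into $j$ have reduced cost $3c-\phi Q$, and all other reduced costs are positive.

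It is therefore optimal to buy one unit at each $i\ne j$ and ship it to $j$ if $\phi Q>3c$, and in any case to sell everything at $j$. This sale is at most $\bar y+2$, so it is feasible. Thus

$$V(y,G(j,Q))=Qy_j+2c\sum_{i\ne j}y_i+(k-1)(\phi Q-3c)^+. \tag{10}$$

*Step 4: Prices in the states of the process.* If the shipment from $i$ to $j$ is open in $\sigma$, set $\pi^i_\sigma=8c$ and $\pi^j_\sigma=9c/\phi$, and set the third entry to $17c/2$ when $k=3$. Otherwise set all entries of $\pi_\sigma$ to $8c$.

Let $s(\sigma)=\pi_\sigma$, except that $s^i(\sigma)=7c$ if the purchase at $i$ is open and $s^i(\sigma)=9c$ if the sale at $i$ is open. At $\pi_\sigma$, the open trade has reduced cost zero and every other trade has reduced cost at least $c/2$.

This remains true if we raise the price at one market with no open purchase or sale by a rational amount in $(0,c/2)$. We use this freedom to give all states distinct price vectors.

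*Step 5: Transitions.* Choose a rational $\varepsilon>0$ with $\varepsilon L_0<c\phi/8$. Let $q_\sigma:=\sum_{\sigma'}q(\sigma,\sigma')$ and define the vector $m_\sigma$ by

$$(\delta-q_\sigma)m_\sigma=\pi_\sigma-\varepsilon\nabla\ell_\sigma-\sum_{\sigma'}q(\sigma,\sigma')\pi_{\sigma'}. \tag{11}$$

Each entry on the right is at least $8c-c/8-9c/4>2c$, and $0<\delta-q_\sigma<1$. Hence all entries of $m_\sigma$ exceed $2c$.

From $\sigma$, the chain moves to $\sigma'$ with probability $q(\sigma,\sigma')/\delta$. The remaining probability is divided equally among the $k$ states $G\big(j,\,2c+k(m_\sigma^j-2c)\big)$. By (10), the average value of these states is affine with gradient $m_\sigma$.

*Step 6: Verification.* Substitute (3) into the right hand side of (1). By (11), the discounted continuation value is

$$K'_\sigma+\pi_\sigma\cdot y'-\varepsilon W_\sigma(y'),$$

where $K'_\sigma$ is a rational constant plus $\sum_{\sigma'}q(\sigma,\sigma')K_{\sigma'}$. The linear equations $K_\sigma=K'_\sigma$ have a unique solution, which is rational, and we adopt it.

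By (9), the merchant then minimizes $\sum_\tau\rho_\tau t_\tau+\varepsilon W_\sigma(y')$. Suppose the trades that are not open have total amount $z>0$. Delete them and shorten the open trade as in (8). The first term falls by at least $cz/2$. The second rises by at most $4\varepsilon L_0z/\phi<cz/2$.

Hence only the open trade is used, and the minimum is $\varepsilon U_\sigma(y)$. The function (3), together with the values in Step 3, thus solves (1). Uniqueness of the bounded solution completes the proof. □

To prove Proposition 4.2 we translate expressions into trees of trades.

A *program* is a finite rooted tree. Each node has at most one open trade and a rational affine cost, which is zero unless specified. It may have *checks* of the form $y_i\le n$ or $y_i\ge n$, with $n$ a nonnegative integer. A leaf may be a *call* to an unknown $f_j$, with a rational weight $\omega>0$.

An *execution* from $y$ assigns to each open trade an amount that respects its capacity. The inventory at a node is $y$ plus the changes on the path from the root through that node, and it must lie in $\mathcal Y$. All children of a node thus start from the same inventory, as alternative price scenarios do.

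An execution is *valid* if it passes all checks. Its cost is the sum of the node costs plus $\omega\theta f_j(y_1)$ for each call. Checks and costs are evaluated at the inventory of their node.

**Lemma A.1.** *For each expression $g$ there is a program, independent of $\theta$ and of the unknown functions, with the following properties. For $x\in[0,X]$, the infimum cost of a valid execution from $xe_1$ is $g(x)$, where the infimum of the empty set is $+\infty$. In a valid execution, the subprogram of each operand starts from $x'e_1$, where $x'$ is the argument of that operand.*

**Proof.** We use two blocks of nodes.

- SET$(i,n)$, for an integer $n\in[0,\bar y]$, is a purchase at $i$, a sale at $i$, and the checks $y_i=n$. It sets $y_i$ to $n$ and changes nothing else.
- SHIP$(i,j)$ is a path of $\lceil\bar y\rceil$ shipments from $i$ to $j$. It can send any total amount that keeps inventory in $\mathcal Y$. The words "until $y_l=n$" add these checks at its end.

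We first construct a block for each map $\psi(x)\in\{\lambda x,\ x/\lambda,\ x+1,\ x-1\}$. For $x\in[0,X]$, it must have a valid execution from $xe_1$ exactly when $\psi(x)\in[0,X]$, and every valid execution must end at $\psi(x)e_1$. We end each of these four blocks with the check $y_1\le X$.

*Two assets with losses.* The sequence

> SHIP$(1,2)$ until $y_1=0$; SHIP$(2,1)$ until $y_2=0$

takes $xe_1$ to $\lambda xe_1$. Call it a *contraction*. Next, let $m:=X+1$ and $n:=\lceil m/\phi\rceil$. For an integer $j\in[0,\bar y]$, call the following sequence an *expansion*:

> SET$(2,n)$; SHIP$(2,1)$ until $y_1=m$; SET$(1,j)$; SHIP$(1,2)$ until $y_2=n$; SET$(2,0)$.

From $xe_1$ with $x\in[0,m]$, its two shipments must equal $(m-x)/\phi$ and $(m-x)/\lambda$. It therefore ends at $(x/\lambda+j-m/\lambda)e_1$, and it has a valid execution exactly when this vector is nonnegative. A contraction followed by an expansion thus adds $j-m/\lambda$ to $x$.

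Choose an integer $R\ge2$ such that $Rm/\lambda$ is an integer, and perform $R$ such rounds. Choose the integers $j$ so that the accumulated addition lies in $[0,1)$ after each of the first $R-1$ rounds. After round $R$ it is an integer, which the last $j$ can make equal to $1$, $-1$, or $0$. The first two choices give $x\pm1$. The third gives $x/\lambda$ if we omit the first contraction.

When $x$ and $\psi(x)$ lie in $[0,X]$, the results of all rounds lie in $[0,m]$. Every $j$ is within 2 of $m/\lambda$. Since $\beta>\lambda/4$, we have $m\le20/\lambda+2$, and so $m/\lambda+2\le24/\lambda^2\le\bar y$. All the SET blocks are therefore feasible.

*Three assets without losses.* Let EQUAL be a side branch that performs SET$(3,0)$ and a purchase at site 3, and then divides in two. Its branch $i\in\{1,2\}$ performs SHIP$(i,3)$ until $y_i=0$ and checks that $y_3=X$. The purchased amount must equal both $X-y_1$ and $X-y_2$. Hence EQUAL has a valid execution exactly when $y_1=y_2\le X$. It does not affect the main path. The four blocks are:

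- $x/2$: SHIP$(1,2)$; EQUAL; SET$(2,0)$.
- $2x$: a purchase at site 2; EQUAL; SHIP$(2,1)$ until $y_2=0$.
- $x+1$: SET$(2,1)$; SHIP$(2,1)$ until $y_2=0$.
- $x-1$: SHIP$(1,2)$ until $y_2=1$; SET$(2,0)$.

*Induction on expressions.* Begin the program of every expression with a node that has no open trade.

An affine atom is a node cost. The atom $\iota$ is the check $y_1\le1$. The atom $\theta f_j$ is the check $y_1\le n_j$, followed by a call of weight 1.

A sum branches into the programs of its operands. A positive multiple scales all costs and call weights. A substitution places its block before the program of its operand.

For $g\,\square\,h$, perform SHIP$(1,2)$. This gives $(x-u)e_1+\phi ue_2$ for an arbitrary $u\in[0,x]$. Then divide into two branches:

- The first performs SET$(2,0)$ and runs the program of $g$ from $(x-u)e_1$.
- The second performs SET$(1,0)$ and SHIP$(2,1)$ until $y_2=0$, reaching $\phi^2ue_1$. If $k=2$, it then applies the block for $x/\lambda$. It runs the program of $h$ from $ue_1$.

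Once $u$ is chosen, the branches are optimized independently. The infimum cost is thus $(g\,\square\,h)(x)$. □

**Proof of Proposition 4.2.** Take the programs of the expressions $\Phi_j$, and let $\Omega$ be the sum of all their call weights. By Lemma A.1, the right hand side of the system is $\theta\Omega$-Lipschitz in the unknowns. It is a contraction when $\theta\Omega<1$.

*Step 1: A penalty rate.* We use the theorem of Hoffman (1952). For each matrix $\mathsf A$ there is a constant $\chi$ such that, whenever $\{t:\mathsf At\le\mathsf b\}$ is nonempty, every $t$ is within $\chi\|(\mathsf At-\mathsf b)^+\|_1$ of this set.

The valid executions of a program form such a set, and only $\mathsf b$ depends on the starting inventory. For the program of $\Phi_j$ this set is nonempty from $xe_1$ with $x\in[0,n_j]$, because $\Phi_j(x)$ is finite. Thus, for one constant $\chi$ common to all the programs, every execution from such a point is within $\chi$ times its total violation of the checks of a valid execution.

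Suppose that each call is charged $\omega$ times some 1-Lipschitz function of its inventory. Then the cost of an execution is $L$-Lipschitz in the amounts, where $L$ depends only on the programs. Fix a rational $\mu>\chi L$. If we add $\mu$ times the total violation to the cost, every minimizing execution from these starting points is valid.

*Step 2: Penalties as branches.* Replace a check $y_i\le n$ by a side branch. This branch repeats $n$ times a sale at another site $l$ and a shipment from $i$ to $l$, and it ends at a node with cost $\mu y_i$. Since each shipment has capacity 1, its minimum cost is $\mu(y_i-n)^+$.

For a check $y_i\ge n$, use the same branch and also add $\mu(n-y_i)$ to the cost of the checked node. The total is $\mu(n-y_i)^+$.

*Step 3: A single-trade process.* Its states are the nodes of all the modified programs. Let $\sigma_j$ be the root of the program of $\Phi_j$. Give each tree edge a rational weight $\gamma>0$, so small that the weights leaving any node sum to at most $\delta\phi/4$. Multiply the cost of each node at depth $h$ by $\gamma^{-h}$. This fixes $L_0$ independently of $\theta$.

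Link each call to $f_l$, of weight $\omega$ and depth $h$, to $\sigma_l$ with weight $\theta\omega\gamma^{-h}$. Take $\theta$ so small that these weights are at most $\delta\phi/4$, that $4\theta L_0/\phi\le1$, and that $\theta\Omega<1$.

*Step 4: Values.* Expand (2) over one program. The powers of $\gamma$ cancel. Hence $U_{\sigma_j}(y)$ is the minimum penalized cost of an execution from $y$, when a call to $f_l$ is charged $\omega\theta U_{\sigma_l}$ at its inventory.

By Lemma 4.1, $\theta U_{\sigma_l}$ is 1-Lipschitz. By Step 1, all minimizing executions from $xe_1$ with $x\in[0,n_j]$ are valid. They reach each call to $f_l$ at a point $x'e_1$ with $x'\in[0,n_l]$. By Lemma A.1, the bounded functions $x\mapsto U_{\sigma_j}(xe_1)$ solve the system, so they equal $f_j$. Part (a) now follows from (3).

*Step 5: Policies.* A trace determines a path through the programs that ends at the first node of the subprogram of its last expression. All weights on this path are positive, so it is a history of the price chain of Lemma 4.1.

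Suppose an optimal policy reaches $\sigma_l$ with inventory $xe_1$, where $x\in[0,n_l]$. Each node of that program corresponds to one continuation of the history. By Lemma 4.1, the policy attains the minimum in (2) at each of these nodes. Its amounts therefore form a minimizing execution, which is valid.

In a minimizing valid execution, every subprogram has minimum cost given its starting inventory. Hence every split attains its infimal convolution. Part (b) follows by induction along the trace. □

## B Proofs for §5 and §3

**Proof of Lemma 5.1.** Every r.e. set of nonnegative integers has the form $\{n:P(z_1,\dots,z_p,n)=0\text{ for some }z\in\mathbb Z_{\ge0}^p\}$ for an integer polynomial $P$ (Matiyasevich 1993). Choose such polynomials $P_A$ and $P_B$ with a common $p\ge2$.

A word with exactly $p$ occurrences of the letter 2 has the form $1^{z_1}2\cdots1^{z_p}2\,1^{z_{p+1}}$. On such a word set $\alpha_i:=1-2P_i(z_1,\dots,z_{p+1})^2$. On every other word set $\alpha_i:=-1$. Then $\alpha_i(w_n)<0$, and $\alpha_i(vw_n)>0$ for some $v$ exactly when $n$ belongs to the set $i$.

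We next compute $\alpha_i$ by linear maps. Consider the rational polynomials in $z_1,\dots,z_{p+1}$ of degree at most $2\max_i\deg P_i$. Take the direct sum of $p+1$ copies of this space and one copy of $\mathbb Q$.

- Letter 1 replaces $z_j$ by $z_j+1$ in copy $j$, for each $j$.
- Letter 2 moves copy $j$ to copy $j+1$ for $j\le p$, discards the last copy, and leaves zero in the first.
- Both letters fix the $\mathbb Q$ coordinate.
- The output is the constant term of the last copy minus the $\mathbb Q$ coordinate.

Start with $2-2P_i^2$ in the first copy, zero in the others, and 1 in $\mathbb Q$. The output after reading $w$ is then $\alpha_i(w)$.

The two starting vectors are distinct and have the same nonzero $\mathbb Q$ coordinate, so they extend to a basis. In this basis, $\alpha_i(d_1\cdots d_m)=(N_{d_1}\cdots N_{d_m}\zeta)_i$ for rational matrices $N_1,N_2$ and a rational vector $\zeta$. Rescale by positive rational factors so that the absolute row sums of each $N_d$ are at most 1 and $\|\zeta\|\le1/2$. This preserves the signs of $\alpha_i$.

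The automaton has states $(j,+)$ and $(j,-)$ for each basis index $j$, and an absorbing state 0. On letter $d$, it moves from $(j,\pm)$ to $(l,\pm\operatorname{sign}N_d(j,l))$ with probability $|N_d(j,l)|$, and otherwise to 0. Set $\eta_{(j,\pm)}:=1/2\pm\zeta_j$ and $\eta_0:=1/2$. Induction on $m$ gives

$$a_{(j,\pm)}(d_1\cdots d_m)=1/2\pm(N_{d_1}\cdots N_{d_m}\zeta)_j.$$

The states $(A,+)$ and $(B,+)$ have the required properties. □

**Proof of Lemma 5.2.** Suppose all $f_j$ are convex, vanish at 0, and have slopes in $[0,5]$. Since $\kappa\le1/5$, the slopes of $g_{i,1}$, $g_{i,0}$, and $g_{i,2}$ lie in $[0,1]$, $[2,3]$, and $[4,5]$, respectively. The unique minimizing split in (4) therefore fills their domains in this order.

The right hand side of (4) is again convex, vanishes at 0, and has slopes in $[0,5]$. These properties define a closed set, so the fixed point has them. The order of filling gives Part (b).

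Let $f$ be the vector of the functions $f_i$, and let $\mathbf 1$ be the vector of ones. The order of filling also gives

$$\begin{aligned}f(T_1x)&=\theta M_1f(x),&&x\in[0,1],\\ f(x)&=\theta M_1f(1)+(x-\beta)(2\cdot\mathbf 1+\eta),&&x\in I_\varnothing,\\ f(T_2x)&=f(1-\beta)+4\beta x\mathbf 1+\theta M_2f(x),&&x\in[0,1].\end{aligned} \tag{12}$$

Part (a) holds for the empty word by the three slope ranges. For $x\in(0,1)$, the one-sided derivatives satisfy

$$f'(T_dx)=4(d-1)\mathbf 1+\kappa M_df'(x).$$

Because $I_w\subset(0,1)$ and $M_d$ is stochastic, induction on $|w|$ gives the slope on $I_w$. It also gives the stated bounds on the left derivative at $l_w$ and the right derivative at $r_w$. Convexity extends these bounds to all points on either side.

For Part (c), (12) implies

$$f(1)=\theta(M_1+M_2)f(1)+(1-2\beta)(2\cdot\mathbf 1+\eta)+4\beta\mathbf 1.$$

Since $2\theta<1$, the vector $f(1)$ is rational. So are $f(\beta)$ and $f(1-\beta)$.

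Let $F(x)$ be the column vector $(f(x),x,1)$. By (12), $F(T_dx)=Z_dF(x)$, where $Z_d$ is rational and block triangular with diagonal blocks $\theta M_d$, $\beta$, and $1$. Thus $F(l_w)$ and $F(r_w)$ are rational and computable from $w$. The matrix $\theta(Z_1+Z_2)$ has spectral radius $2\theta<1$, so

$$\sum_v\theta^{|v|}F(T_vx)=\big(I-\theta(Z_1+Z_2)\big)^{-1}F(x).$$

Take $x=l_w$ and $x=r_w$. □

**Proof of Lemma 5.3.** Split a total in $[2l_w,2r_w]$ between $f_i$ and $f_0$. If one part is below $l_w$, then the other is above $l_w$. By Lemma 5.2(a), moving a small amount to the former strictly lowers the cost. If one part is above $r_w$, then the other is below $r_w$, and moving a small amount to the latter strictly lowers the cost.

Both parts of a minimizing split therefore lie in $I_w$. There the two functions are affine, and it is optimal to fill first the one with the smaller slope. The slope of $h_i$ on $J_w$ is thus the larger of the two slopes. Also,

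$$h_i(l_w+r_w)=\min\{f_i(r_w)+f_0(l_w),\ f_i(l_w)+f_0(r_w)\}.$$

Both claims follow from Lemma 5.2(a) and $a_0\equiv1/2$. □

**Proof of Theorem 3.2.** Apply Proposition 4.2 to (4)–(7). Let $\sigma^*$ and $\sigma^\circ$ be the states that correspond to $H_A$ and $S$, respectively. Iterating (5) gives

$$H_i(x)=\sum_v\theta^{|v|+1}h_i\big(2T_v(x/2)\big). \tag{13}$$

In particular, $H_i$ is convex. The map $x\mapsto2T_v(x/2)$ has slope $\beta^{|v|}$ and takes $J_w$ onto $J_{vw}$. Fix $n$, and write $w=w_n$, $l=l_w$, and $r=r_w$.

*Part (a).* By (13) and Lemma 5.3,

$$H_A(l+r)=\sum_v\theta^{|v|+1}\big[f_A(r_{vw})+f_0(l_{vw})\big]-\sum_v\theta^{|v|+1}(r_{vw}-l_{vw})\kappa^{|vw|}b_A(vw).$$

The first sum is a rational number computable from $n$, by Lemma 5.2(c). The second has nonnegative terms. By Lemma 5.1, it is positive exactly when $n\in A$.

Proposition 4.2(a) thus yields a computable rational $\xi_n$ such that $V((l+r)e_1,\sigma^*)>\xi_n$ if and only if $n\in A$. This reduces $A$ to the set in Part (a). That set is r.e. because finite horizon linear programs approximate $V$ with computable error bounds.

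*Part (b).* We describe a trace that starts at the equation for $S$, and let $\Gamma_n$ be its history.

*Writing the word.* Equation (7) passes the argument $3-2\beta=l_\varnothing+3r_\varnothing$ to $D$. The two recursive terms of (6) apply the maps $x\mapsto4T_d(x/4)$, which take $l_v+3r_v$ to $l_{dv}+3r_{dv}$. Follow these terms for the letters of $w$, from last to first. The argument of $D$ is then $l+3r$.

*Making the decision.* Enter $\theta H_A\,\square\,\theta H_B$ and follow its first operand. The argument $u$ that it receives minimizes the convex function $H_A(u)+H_B(l+3r-u)$. The reflection $u\mapsto l+3r-u$ maps $J_w$ onto itself. By (13) and Lemma 5.3, this function is affine on $J_w$ with slope

$$\sum_v\theta^{|v|+1}\beta^{|v|}\kappa^{|vw|}\big[b_A(vw)-b_B(vw)\big].$$

The sets $A$ and $B$ are disjoint. By Lemma 5.1, this slope is positive if $n\in A$ and negative if $n\in B$. Hence every minimizer satisfies $u\le l+r$ if $n\in A$, and $u\ge2r$ if $n\in B$.

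*Passing the decision to $f_0$.* In (5), enter $\theta f_A\,\square\,\theta f_0$ and follow its second operand, which receives some $u'$.

Suppose $u\le l+r$ and $u'>l$. Then $u-u'<r$. By Lemma 5.2(a) and $a_A(w)<1/2$, the right derivative of $f_A$ at $u-u'$ is smaller than the left derivative of $f_0$ at $u'$. This contradicts the minimality of the split.

Suppose instead that $u\ge2r$ and $u'<r$. Then $u-u'>r$. The left derivative of $f_A$ at $u-u'$ exceeds the right derivative of $f_0$ at $u'$, which is again a contradiction.

Thus $u'\le l$ if $n\in A$, and $u'\ge r$ if $n\in B$.

*Magnifying the decision.* For each letter $d$ of $w$, from first to last, follow the operand $g_{0,d}$ of (4). Its only unknown is $f_0$, because state 0 is absorbing. By Lemma 5.2(b), each such step applies a nondecreasing map that sends $l_{dv}$ to $l_v$ and $r_{dv}$ to $r_v$.

The final argument is therefore at most $l_\varnothing=\beta\le1/4$ if $n\in A$, and at least $r_\varnothing=1-\beta\ge3/4$ if $n\in B$. These bounds hold for all minimizing splits. Proposition 4.2(b) transfers them to every optimal policy.

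*Part (c).* Suppose such an algorithm exists. The set of $n$ for which its output on $\Gamma_n$ is less than $1/2$ is decidable. By Part (b), this set contains $A$ and is disjoint from $B$, which is impossible. □

**Proof of Corollary 3.3.** Policies form a compact subset of a countable product of intervals, and their value is continuous on this set. Extend each optimal $N$-stage policy by making no further trades. Its value is within $O(\delta^N)$ of optimal, so every limit of such policies as $N\to\infty$ is optimal.

Suppose infinitely many horizons were inadequate for $m$. The policies that witness this would have a subsequence converging to an optimal policy. This is a contradiction, because there are finitely many histories of length at most $m$.

Finally, the $N$-stage problem is a rational linear program. Given a computable adequate horizon, solving this program exactly would provide the algorithm excluded by Theorem 3.2(c). □

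## C Proof for §6

**Proof of Proposition 6.1.** Let $\bar r(a,\sigma)$ be the largest cash flow in one stage with inventory change $a$. It is a concave polyhedral function of $a$ on a compact domain that contains 0. Value iteration builds its iterates from these functions by positive linear combinations, reflection, supremal convolution, and restriction to the inventory box.

*One asset.* The breakpoints and domain endpoints of the finitely many functions $\bar r(\cdot,\sigma)$ are computable rational numbers. Choose units that make them, the storage space, and the initial inventory integers. Concave functions with integer breakpoints and endpoints are preserved by the operations above. Hence $V(\cdot,\sigma)$ has integer breakpoints. From an integer inventory there is thus an integer optimal next inventory.

*Two assets.* Choose units that make all capacities, spaces, and initial inventories integers. Call a polygon, possibly degenerate, *regular* if it is defined by integer bounds on $a_1$, $a_2$, and $a_1+a_2$. Equivalently, it has integer vertices and its edges are parallel to $e_1$, $e_2$, or $e_1-e_2$. Regular polygons are closed under reflection through the origin, nonempty intersection, and Minkowski sum.

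Let $\mathcal C$ be the class of concave polyhedral functions $g$ with compact domain such that every set $\arg\max_a\{g(a)-\pi\cdot a\}$ is regular. These sets are intersected when functions are added, and they are added when functions are convolved. So $\mathcal C$ is closed under the operations above.

For $\bar r(\cdot,\sigma)$, each such set consists of the inventory changes on an optimal face of a flow polytope. This face is defined by integer arc bounds. By Hoffman's circulation theorem (Schrijver 2003, Ch. 11), prescribed net inflows that sum to zero are feasible exactly when, for each node set, its total net inflow is at most the sum of the upper bounds on entering arcs minus the sum of the lower bounds on leaving arcs. Each total is $0$, $\pm a_1$, $\pm a_2$, or $\pm(a_1+a_2)$. Hence $\bar r(\cdot,\sigma)\in\mathcal C$.

A concave function on the inventory box lies in $\mathcal C$ exactly when it is affine on each triangle cut out by integer values of $y_1$, $y_2$, and $y_1+y_2$. This property passes to limits, so $V(\cdot,\sigma)\in\mathcal C$. At an integer inventory, the Bellman objective is a function of the next inventory that lies in $\mathcal C$. It therefore has an integer maximizer.

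In both cases the problem reduces to a discounted Markov decision problem with finitely many states and actions and rational data, which is a finite linear program. □
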